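# Global optimization of rational functions: a short proof of the polynomial reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p$ and $q\neq 0$ be relatively prime real polynomials, and let $S$ be a nonempty open connected subset of $\mathbb{R}^n$ or a (partial) closure of one. Jibetean and de Klerk proved that the infimum of $p/q$ over $S$ is $-\infty$ if $q$ changes sign on $S$, and that it is the supremum of all $\alpha$ with $p-\alpha q\ge 0$ on $S$ if $q\geq 0$ on $S$. We give a short proof of this theorem from unique factorization, long division and the intermediate value theorem. In the first case, the proof shows that $p/q$ attains every value of sufficiently large modulus.

We then recover their semidefinite programming (SDP) formulations in one and two variables, and their convergence theorem for compact sets without common zeros of $p$ and $q$, using the same sums of squares theorems as they do.

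## 1. Introduction

This paper concerns the problem

$$p^* := \inf_{x\in S,\ q(x)\neq 0}\frac{p(x)}{q(x)}, \tag{1}$$

where $p$ and $q\neq0$ are real polynomials in $n$ variables with no nonconstant common factor. The feasible set satisfies $U\subseteq S\subseteq\overline U$ for some nonempty open connected set $U\subseteq\mathbb{R}^n$. The infimum may be unattained or equal to $-\infty$.

The SDP approach of Jibetean and de Klerk [7] rests on one theorem, their Theorem 2, which comes from Jibetean's thesis [6]. It says that either $p^*=-\infty$ or $q$ has constant sign on $S$, and that in the latter case (1) becomes a question about nonnegative polynomials. This is what carries the methods of Nesterov [10] and Lasserre [9] over to rational objectives.

The difficulty is that $p$ and $q$ can have common real zeros when $n\ge2$. A sign change of $q$ along a path therefore need not produce a pole.

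### 1.1. Earlier approaches

*The sign-changing criterion.* The proof in [7] adapts Lam's proof [8, Lemma 6.14] of a criterion that goes back to Dubois and Efroymson [5]. It selects an irreducible factor that changes sign on a ball and changes coordinates. It then applies Gauss's lemma and Bézout's identity over a field of rational functions, and locates a common zero on each of a family of parallel segments. Two corollaries pass from signs to infima, and from balls to connected sets.

*Dimension theory.* Alternatively, one can show that the common zeros of $p$ and $q$ form a set of dimension at most $n-2$, and that such a set cannot separate a ball; see Bochnak, Coste and Roy [1, Section 4.5]. Đinh, Guo, Nguyễn and Phạm [4, Lemmas 2.10 and 2.11] construct segments that avoid the common zeros in this way, using heights of prime ideals and semi-algebraic choice. This is the geometric idea closest to ours.

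*Squaring the denominator.* Nie, Demmel and Gu [11] obtain a nonnegative denominator by passing to $pq/q^2$. This bypasses the theorem without proving it, and turns every zero of $q$ into a common zero.

Our proof also avoids the common zeros, but it does so along a path whose edges are parallel to the coordinate axes. Elimination of a single variable takes care of each edge, and the intermediate value theorem for $p-\alpha q$ finishes the argument.

The elimination step (Lemma 1) is classical. It is usually obtained from resultants [2], and its conclusion also appears inside the proofs in [7, 8]. The existence of axis-parallel paths is a textbook fact. Our contribution is the way these are combined, which we have not seen elsewhere.

### 1.2. Outline of this paper

Section 2 contains the complete proof of the reformulation, that is, of Theorems 1 and 2 of [7]. It uses nothing from the later sections. In Section 3 we quote the sums of squares theorems needed for the applications. Sections 4 and 5 derive the consequences for unconstrained and constrained problems.

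### 1.3. Notation

- $V:=\{x\in\mathbb{R}^n : p(x)=q(x)=0\}$.
- A polynomial *changes sign* on a set if it takes both a positive and a negative value there.
- A *staircase* is a path made of finitely many segments, each parallel to a coordinate axis.
- $\Sigma^2_{n,d}$ is the cone of sums of squares of degree at most $d$ in $n$ variables, and $\Sigma^2_{n,\infty}$ is the union of these cones.
- $\sup\emptyset=-\infty$.

## 2. Problem reformulation

We use two elementary facts. First, a nonzero polynomial cannot vanish on a nonempty open set. Second, any two points of an open connected set $U$ are joined by a staircase in $U$. Indeed, this is clear for an open cube, so the points reachable from a given point form an open and closed subset of $U$.

**Lemma 1.** *Let $p$ and $q\ne0$ be relatively prime. For each $i$, some nonzero polynomial $h_i$ that does not involve $x_i$ vanishes on $V$.*

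*Proof.* Among the nonzero polynomials that vanish on $V$ (such as $q$), choose $h$ of least degree in $x_i$. Let $c$ be its leading coefficient as a polynomial in $x_i$. Long division in $x_i$ gives

$$c^kp=uh+r$$

for some $k\geq 0$ and polynomials $u,r$, where $r$ is zero or has smaller degree in $x_i$ than $h$. Since $r$ vanishes on $V$, it is zero. Thus $h$ divides $c^kp$, and likewise $h$ divides $c^lq$ for some $l$.

An irreducible factor of $h$ that involves $x_i$ cannot divide $c$. By unique factorization, it would divide both $p$ and $q$. So there is no such factor, and we take $h_i=h$. □

This is all the algebra that the main theorem requires.

**Theorem 1** (Jibetean–de Klerk [7, Theorem 2]). *Let $p$ and $q\neq0$ be relatively prime, and let $U\subseteq S\subseteq \overline U$ with $U\subseteq\mathbb{R}^n$ nonempty, open and connected.*

1. *If $q$ changes sign on $S$, then $p^*=-\infty$. In fact, $p/q$ attains on $U$ every real value of sufficiently large modulus.*
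2. *If $q\ge0$ on $S$, then a real number $\alpha$ satisfies $\alpha\le p^*$ if and only if $p-\alpha q\geq0$ on $S$. Hence*

$$p^*=\sup\{\alpha\ :\ p(x)-\alpha q(x)\ge 0\ \ \forall x\in S\}. \tag{2}$$

*Proof.* 1. By continuity, $q$ changes sign on $U$. Take a staircase $\Gamma\subset U$ with vertices $v_0,\dots,v_m$ such that $q(v_0)<0<q(v_m)$. Let the edge $[v_{j-1},v_j]$ be parallel to the axis with index $i(j)$. With the $h_i$ of Lemma 1, the polynomial

$$H(z):=\prod_{j=1}^m h_{i(j)}(v_j+z)$$

is nonzero. We can therefore choose $z$ with $H(z)\neq0$, so small that $\Gamma+z\subset U$ and $q(v_0+z)<0<q(v_m+z)$. On the $j$-th edge of $\Gamma+z$, the polynomial $h_{i(j)}$ is a nonzero constant. Hence $\Gamma+z$ misses $V$.

For all sufficiently large $|\alpha|$, the polynomial $p-\alpha q$ has opposite signs at the two ends of $\Gamma+z$, because $q$ does. It therefore vanishes at some $y\in\Gamma+z$. Here $q(y)\neq0$, since otherwise $y\in V$. Thus $p(y)/q(y)=\alpha$.

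2. The inequality $\alpha\le p^*$ says that $p-\alpha q\ge0$ on $\{x\in S: q(x)\neq0\}$. This set is dense in $U\subseteq S$ and hence in $S$, so the claim follows by continuity. □

If $q\le0$ on $S$, part 2 applies to the pair $(-p,-q)$. The statement about products, which is the starting point in [7], is now a consequence.

**Corollary 1** ([7, Theorem 1]). *Let $a$ and $b$ be relatively prime polynomials, and let $S$ be as in Theorem 1, for instance an open ball. Then $ab\ge0$ on $S$ if and only if $a$ and $b$ are both nonnegative on $S$ or both nonpositive on $S$.*

*Proof.* Sufficiency is clear, so let $ab\ge0$ on $S$. If one of the polynomials is zero, the other is constant and there is nothing to prove. Otherwise $a/b$ and $b/a$ are nonnegative wherever they are defined on $S$. By Theorem 1, neither $b$ nor $a$ changes sign on $S$. Their signs agree at any point of $S$ where $ab\neq0$, and such a point exists. □

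The following example shows what the translation in the proof of Theorem 1 achieves.

*Example 1.* Let $p=x_1+x_2$, $q=x_1$ and $S=\mathbb{R}^2$. Then $V=\{0\}$, and we may take $h_1=x_2$. Along the segment from $(-1,0)$ to $(1,0)$ the denominator changes sign, yet $p/q=1$ wherever it is defined. After translation by $(0,\varepsilon)$ with $\varepsilon\ne0$, the segment misses $V$. The quotient becomes $1+\varepsilon/x_1$, which is unbounded in both directions. □

## 3. Nonnegativity and sums of squares

Membership in $\Sigma^2_{n,2d}$ can be expressed by linear equations in a positive semidefinite matrix. The following published results therefore turn (2) into SDP problems.

**Theorem 2** (classical; see [12]). *Let $d\ge1$, and let $f$ be a univariate polynomial of degree at most $2d$. Let $(S,w)$ be one of the pairs*

$$(\mathbb{R},\,0),\qquad ([a,\infty),\ x-a),\qquad ([a,b],\ (x-a)(b-x))\quad\text{with } a<b.$$

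*Then $f\ge0$ on $S$ if and only if $f\in\Sigma^2_{1,2d}+w\,\Sigma^2_{1,2d-2}$.*

**Theorem 3** (de Klerk–Pasechnik [3], after Hilbert). *Let $f$ be a bivariate polynomial of degree at most $2d$, and let $s=\lfloor 3d^2/2\rfloor$. Then $f\ge0$ on $\mathbb{R}^2$ if and only if $fg\in\Sigma^2_{2,2d+s}$ for some nonzero $g\in\Sigma^2_{2,s}$.*

For constrained problems in several variables, let $g_1,\dots,g_k$ be polynomials and put

$$S=\{x\in\mathbb{R}^n: g_1(x)\ge0,\dots,g_k(x)\ge0\},\qquad M_r:=\Sigma^2_{n,2r}+\sum_{j=1}^k g_j\,\Sigma^2_{n,2r}. \tag{3}$$

**Assumption 1.** *For some $r$ and some $g\in M_r$, the set $\{x: g(x)\ge0\}$ is compact. (In particular, $S$ is compact.)*

**Theorem 4** (Putinar [13]). *Under Assumption 1, every polynomial that is strictly positive on $S$ lies in $M_r$ for some $r$.*

## 4. Unconstrained optimization of rational functions

Let $S=\mathbb{R}^n$, and let $p,q$ be as in Theorem 1, of degree at most $2d$ with $d\geq1$. By part 1 of that theorem, only the case $q\ge0$ on $\mathbb{R}^n$ needs attention, and we assume it in this section.

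### 4.1. The univariate case

For $n=1$, Theorems 1 and 2 give the exact SDP formulation of [7, Theorem 8]:

$$p^*=\sup\{\alpha\ :\ p-\alpha q\in\Sigma^2_{1,2d}\}.$$

### 4.2. The bivariate case

For $n=2$, Theorems 1 and 3 show that $\alpha\le p^*$ if and only if

$$(p-\alpha q)\,g\in\Sigma^2_{2,2d+s}\quad\text{for some nonzero } g\in\Sigma^2_{2,s}.$$

For fixed $\alpha$, this is the semidefinite test on which the bisection method of [7, Section 4.2] is based.

## 5. Constrained optimization of rational functions

As in [7], we assume here that $q\ge0$ on $S$. This matters: for $p=1$, $q=x$ and $S=[-1,1]$ we have $p^*=-\infty$, whereas the supremum in (2) equals $1$.

### 5.1. The univariate case

Let $(S,w)$ be the half-line or the interval of Theorem 2 with its polynomial $w$. Let $p,q$ be as in Theorem 1, of degree at most $2d$ with $d\geq1$. Theorems 1 and 2 give

$$p^*=\sup\{\alpha\ :\ p-\alpha q\in\Sigma^2_{1,2d}+w\,\Sigma^2_{1,2d-2}\}.$$

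### 5.2. The multivariate case

Let $S$ and $M_r$ be as in (3), and define the SDP bounds

$$p^{(r)}:=\sup\{\alpha\ :\ p-\alpha q\in M_r\},\qquad r=1,2,\dots$$

The convergence theorem of [7] assumes that $S$ misses $V$. In that case no path has to be constructed, and the intermediate value argument applies to $S$ itself. Neither relative primality nor interior points are needed.

**Theorem 5** (cf. [7, Theorem 9]). *Let $S$ in (3) be connected and satisfy Assumption 1. Let $p,q$ be polynomials with no common zero in $S$, and let $q$ be nonnegative and not identically zero on $S$. Then*

$$p^{(r)}\le p^{(r+1)}\le p^*\quad\text{for all } r,\qquad \lim_{r\to\infty}p^{(r)}=p^*.$$

*In particular, if $p^*=-\infty$, then $p^{(r)}=-\infty$ for all $r$.*

*Proof.* The cones $M_r$ increase with $r$, and their elements are nonnegative on $S$. This gives the inequalities.

Now let $\alpha<p^*$ be real. The polynomial $p-\alpha q$ is positive at the points of $S$ where $q\neq0$, and such points exist. At the other points of $S$ it equals $p$, which is nonzero there. Since $S$ is connected, $p-\alpha q>0$ on all of $S$. Theorem 4 now gives $p^{(r)}\ge\alpha$ for all large $r$. □

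Theorem 5 contains Theorem 9 of [7], because the closure of a nonempty open connected set is connected and a nonzero polynomial cannot vanish on it. Related convergence results are given in [11, Theorems 2.5 and 4.4]. The proof of the first of these also uses the fact that, for $\alpha<p^*$, a zero of $p-\alpha q$ in $S$ is a common zero of $p$ and $q$.

## 6. Conclusions and discussion

The reformulation theorem of Jibetean and de Klerk follows from two short steps. Long division shows that a small translation moves any staircase off the common zeros of $p$ and $q$. If $q$ has opposite signs at the ends of the translated staircase, the intermediate value theorem then yields all sufficiently large positive and negative values of $p/q$.

Compared with [7], the proof needs no sign-changing irreducible factor, no change of coordinates, no field of rational functions and no reduction to balls. Compared with the route through [1, 4], it needs no notion of dimension and no semi-algebraic geometry. The sums of squares theorems of Section 3 enter only in the applications, where they are quoted as in [7], and we do not simplify their proofs.
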